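\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,bm}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Problem}{Problem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand{\Ac}{\mathbf{A}_{\rm cross}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{im}}

\begin{document}

\title{\LARGE \bf The order of the graph-uniform delay margin for weak cross-layer interactions in undirected multilayer consensus networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{empty}

\begin{abstract}
This paper determines how much cross-layer delay a weakly coupled multilayer consensus network tolerates, uniformly over all connected undirected weighted graphs, when every link has its own time-varying delay, equal in both directions. Delays are measured in units of the inverse of the largest intra-layer Laplacian eigenvalue, and intra-layer delays are assumed to lie below a small absolute constant. For every repeated interaction pattern whose cross-layer part has a small spectral radius $\rho>0$, the margin is $\Theta(\rho^{-4})$ for arbitrary delays and $\exp(\Theta(1/\rho))$ for delays that preserve the order of the data. The consensus conditions extend to patterns that differ from link to link, with $\rho$ replaced by a norm. They are proved by heat kernel and quadratic variation estimates, and are matched by explicit unstable networks.
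\end{abstract}

\section{Introduction}
\label{sec:intro}
In a multilayer network, each agent carries $d$ state variables, one per layer. \emph{Intra-layer interactions} couple variables of neighboring agents within a layer, and \emph{cross-layer interactions} couple variables of neighboring agents in different layers. Matrix-weighted consensus \cite{Trinh2018} is the basic diffusive model of this kind. Cross-layer interactions may be both weaker and much slower than intra-layer ones. A designer then needs to know how much delay a given weakness can compensate for, preferably without knowing the graph.

For single-layer undirected networks with largest Laplacian eigenvalue $\lmax$, the margin for a common constant delay is $\pi/(2\lmax)$ \cite{Olfati2004}. The authors in \cite{Bliman2008} found the exact margins for link-dependent constant delays and for a common time-varying delay. They also showed that constant delays of any length are harmless if the undelayed coupling dominates. For delays that are both link-dependent and time-varying, they gave a sufficient condition that deteriorates with the spectral gap. Other sufficient conditions can be checked graph by graph through matrix inequalities \cite{Bhusal2020}, or derived by $L^2$ small-gain arguments \cite{Kao2004,Shustin2005}. Delay robustness results for positive weights and undelayed self-states, such as \cite{Proskurnikov2020}, do not apply when relative states are delayed. Delayed matrix-weighted networks were studied in \cite{Pham2024}. The closest work is that of Vu et al.~\cite{Vu2024}, who considered a repeated pattern $\m{I}_d+\Ac$. They proved that if there is no intra-layer delay and the spectral radius $\rho$ of $\Ac$ is less than one, then no common constant cross-layer delay prevents consensus.

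The present paper asks what remains of this robustness when the links are not synchronized, so that each has its own time-varying delay. We consider undirected networks with symmetric delays, and margins that are valid for all graphs. First, we show that the margin is finite for every pattern with $0<\rho<1$. Second, for small $\rho$ and small intra-layer delays, we find its order: it lies between two absolute multiples of $\rho^{-4}/\lmax$. The usual small-gain estimate certifies the order $\rho^{-1}$, and we show that no argument using only the spectral bound on the Laplacian can go beyond $\rho^{-2}$. The exponent $4$ comes from the positivity of the heat kernel. Third, if no link ever replaces data by older data, the margin becomes $\exp(\Theta(1/\rho))/\lmax$ in the same regime. Thus discarding out-of-order data turns a polynomial margin into an exponential one, but does not make it infinite. Both consensus conditions are proved for general link-dependent patterns.

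Section~\ref{sec:modeling} states the model and the problem. Section~\ref{sec:conditions} proves the consensus conditions. Section~\ref{sec:margins} constructs the unstable networks and deduces the margins, including those of two-layer networks. Section~\ref{sec:conclusion} gives concluding remarks.

\section{Problem formulation}
\label{sec:modeling}
Consider $n\ge2$ agents with states $\m{x}_i\in\mb{R}^d$ on a simple graph $\mc{G}=(\mc{V},\mc{E})$ with neighbor sets $\mc{N}_i$. The states evolve according to
\begin{align}\label{eq:model}
\dot{\m{x}}_i(t)&=\sum_{j\in\mc{N}_i}\m{D}_{ij}\,(\m{x}_j-\m{x}_i)(t-\sigma_{ij}(t))\nonumber\\
&\quad+\sum_{j\in\mc{N}_i}\m{C}_{ij}\,(\m{x}_j-\m{x}_i)(t-\tau_{ij}(t)).
\end{align}
The first sum contains the intra-layer interactions and the second the cross-layer ones. The matrices $\m{C}_{ij}$ usually have zero diagonal, but we do not require this.

\begin{Assumption}\label{as:graph}
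The graph $\mc{G}$ is undirected and connected. For each edge $e=\{i,j\}$, the matrices $\m{D}_e=\m{D}_{ij}=\m{D}_{ji}$ and $\m{C}_e=\m{C}_{ij}=\m{C}_{ji}$ are real and constant, and $\m{D}_e$ is diagonal and positive definite.
\end{Assumption}

\begin{Assumption}\label{as:delay}
The delays $\sigma_e=\sigma_{ij}=\sigma_{ji}$ and $\tau_e=\tau_{ij}=\tau_{ji}$ are piecewise continuous, with $0\le\sigma_e(t)\le\bar\sigma$ and $0\le\tau_e(t)\le\bar\tau$.
\end{Assumption}

A delay $\tau_e$ is \emph{order-preserving} if $t-\tau_e(t)$ is nondecreasing. This class contains the differentiable delays with $\dot\tau_e\le1$, and also sample-and-hold links that discard outdated samples. The network \emph{achieves a consensus} if, for every continuous initial history, every $\m{x}_i(t)$ converges to $\frac1n\sum_j\m{x}_j(0)$.

Layer $q$ has a Laplacian with edge weights $(\m{D}_e)_{qq}$. Let $\lmax$ be the largest eigenvalue of these $d$ Laplacians. The strength of the cross-layer interactions is
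\begin{align*}
\varepsilon=\max_{e\in\mc{E}}\big\|\,|\m{D}_e^{-1/2}\m{C}_e\m{D}_e^{-1/2}|\,\big\|,
\end{align*}
where $|\cdot|$ is taken entrywise and $\|\cdot\|$ is the spectral norm. The next assumption is not needed in Section~\ref{sec:conditions}.

\begin{Assumption}\label{as:pattern}
The interaction pattern is repeated: $\m{D}_e=w_e\m{I}_d$ and $\m{C}_e=w_e\Ac$, with scalars $w_e>0$.
\end{Assumption}

We write $\rho$ for the spectral radius of $\Ac$. The model of \cite{Vu2024} has $w_e=1$, $\sigma_e\equiv\tau_1$ and $\tau_e\equiv\tau_2$.

\begin{Problem}\label{pb}
Given $\Ac$ and $s\ge0$, let $H$ be the supremum of the numbers $h$ such that every network satisfying Assumptions~\ref{as:graph}--\ref{as:pattern}, $\lmax\bar\sigma\le s$ and $\lmax\bar\tau\le h$ achieves a consensus. Define $H_{\rm op}$ in the same way, with all $\tau_e$ order-preserving. Determine the orders of $H$ and $H_{\rm op}$ for weak cross-layer interactions.
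\end{Problem}

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line. They do not depend on $n$, $d$, the graph, the weights or the delays.

\section{Consensus conditions}
\label{sec:conditions}
In this section, we write \eqref{eq:model} as a feedback loop in the relative states. We then estimate the loop gain in a norm adapted to each class of delays.

\subsection{Dynamics of the relative states}
Orient the edges, and regard the $d$ layers as one scalar weighted graph. Its vertices are the pairs $(i,q)$, and its edges, called \emph{channels}, are the pairs $l=(e,q)$ with weights $w_l=(\m{D}_e)_{qq}$. Let $\nabla$ be its incidence matrix, so that $\m{y}=\nabla\m{x}$ has blocks $\m{y}_e=\m{x}_j-\m{x}_i$ for $e=(i,j)$. Vertex vectors carry the Euclidean inner product, and channel vectors carry $\sum_lw_lu_lv_l$. Let $\nabla^*$ be the adjoint, and put $\m{L}=\nabla^*\nabla$ and $\m{M}=\nabla\nabla^*$.

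In the lemmas and proofs of this section, time is rescaled so that $\lmax=1$. Then $0\preceq\m{M}\preceq\m{I}$, and all weighted degrees are at most $1$. Equation~\eqref{eq:model} gives
\begin{align}\label{eq:loop}
\dot{\m{y}}=-\m{M}(\m{y}-\m{u}),\qquad \m{u}=\mc{S}\m{y}+\mc{T}\m{y},
\end{align}
where
\begin{align*}
(\mc{S}\m{y})_e(t)&=\m{y}_e(t)-\m{y}_e(t-\sigma_e(t)),\\
(\mc{T}\m{y})_e(t)&=-\m{D}_e^{-1}\m{C}_e\,\m{y}_e(t-\tau_e(t)).
\end{align*}
The delays are extended to $t<0$ by their values at $0$.

Every seminorm $\nu$ on scalar signals is extended to channel signals by $\nu(\m{u})^2=\sum_lw_l\nu(u_l)^2$. The triangle inequality and the definition of $\varepsilon$ give
\begin{align}\label{eq:coupling}
\nu\big((\m{D}_e^{-1}\m{C}_e\m{u}_e)_{e\in\mc{E}}\big)\le\varepsilon\,\nu(\m{u}).
\end{align}
For signals, $\|\cdot\|$ denotes the $L^2(\mb{R})$ norm. Let $\mc{K}$ be convolution with the causal kernel
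\begin{align*}
\m{K}(t)=\m{M}e^{-t\m{M}}=\nabla e^{-t\m{L}}\nabla^*,\qquad t\ge0.
\end{align*}
On an eigenspace of $\m{M}$ with eigenvalue $\lambda\in(0,1]$, its frequency response is $\lambda/(\jmath\omega+\lambda)$. Hence
\begin{align}\label{eq:L2}
\|\mc{K}\m{u}\|\le\|\m{u}\|,\qquad\|(\mc{K}\m{u})'\|\le\|\m{u}\|.
\end{align}

Fix $h\ge\max\{\bar\sigma,\bar\tau\}$ and a solution. After moving the time origin forward by $h$, we may assume that $\m{y}$ is Lipschitz on $[-h,0]$. Let $\m{y}^0$ be a Lipschitz signal that vanishes for $t\le-h-1$, equals $\m{y}$ on $[-h,0]$, and equals $e^{-t\m{M}}\m{y}(0)$ for $t\ge0$. For $t_f>0$, let $\chi$ be the indicator of $[0,t_f]$, and put
\begin{align*}
\hat{\m{u}}=\chi\m{u},\qquad\m{z}=\m{y}^0+\mc{K}\hat{\m{u}}.
\end{align*}
Since $\m{y}(0)\in\im\m{M}$, the signals $\m{y}^0$, $\m{z}$ and their derivatives decay exponentially. All their norms used below are therefore finite. Moreover $\m{z}=\m{y}$ on $[-h,t_f]$, so
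\begin{align}\label{eq:trunc}
\hat{\m{u}}=\chi\,\mc{S}\m{z}+\chi\,\mc{T}\m{z}.
\end{align}

\begin{Lemma}\label{lem:smallgain}
If $\sup_{t_f}\|\hat{\m{u}}\|<\infty$ for every solution, then the network achieves a consensus.
\end{Lemma}
\begin{proof}
We have $\m{u}\in L^2[0,\infty)$. By \eqref{eq:L2}, $\m{y}$ and $\dot{\m{y}}$ belong to $L^2[0,\infty)$, so $\m{y}(t)\to\m{0}$. The graph is connected, and $\sum_i\m{x}_i$ is constant because the weights and delays are symmetric.
\end{proof}

\subsection{Network with arbitrary time-varying delays}
An arbitrary delay can replay the peak of a signal during a whole window of length $h$. We therefore work with windows of signals. Let $Y_p=L^p([-h,0],d\theta/h)$. Vertex vectors and channel vectors with entries in $Y_p$ are given the norms
\begin{align*}
\Big(\sum_i\|f_i\|_{Y_p}^2\Big)^{1/2}\quad\text{and}\quad\Big(\sum_lw_l\|u_l\|_{Y_p}^2\Big)^{1/2}.
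\end{align*}
For a scalar matrix $\m{B}$, let $\gamma_p(\m{B})$ be its operator norm between such spaces. Then $\gamma_2(\m{B})$ is the ordinary operator norm for our inner products, and $\gamma_p(\m{B})\le\gamma_2(|\m{B}|)$ for all $p$.

We use two classical facts.
\begin{itemize}
\item[(I)] \emph{Interpolation in mixed norms} \cite{Stein1956,Benedek1961}. Let $\m{B}(\zeta)$ be a bounded continuous matrix function on $0\le\operatorname{Re}\zeta\le1$, analytic in the interior. Suppose that, for complex-valued functions, $\gamma_\infty(\m{B})\le a$ on $\operatorname{Re}\zeta=0$ and $\gamma_2(\m{B})\le b$ on $\operatorname{Re}\zeta=1$. Then $\gamma_6(\m{B}(1/3))\le a^{2/3}b^{1/3}$.
\item[(II)] \emph{Uniform convexity of $L^{6/5}$} \cite{BCL1994}. On real $Y_6$, the derivative $J:Y_6\to Y_{6/5}$ of $\frac12\|\cdot\|_{Y_6}^2$ satisfies $\langle Jf,f\rangle=\|f\|_{Y_6}^2$ and
\[\langle Jf-Jg,f-g\rangle\ge\tfrac15\|Jf-Jg\|_{Y_{6/5}}^2.\]
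\end{itemize}
In the next proof, the analyticity step is Stein's argument \cite{Stein1970}, and \eqref{eq:div} is a form of the Markov type $2$ estimate for smooth spaces \cite{Ball1992,NPSS2006}.

\begin{Lemma}\label{lem:heat}
For all $t\ge0$,
\begin{align*}
\gamma_6(\m{K}(t))&\le C(1+t)^{-2/3},\\
\gamma_6(\dot{\m{K}}(t))&\le C(1+t)^{-5/3}.
\end{align*}
\end{Lemma}
\begin{proof}
The matrix $e^{-t\m{L}}$ is entrywise nonnegative, so $\gamma_p(e^{-t\m{L}})\le1$ for all $p$. The degree bound gives $\gamma_p(\nabla),\gamma_p(\nabla^*)\le\sqrt2$. This proves the lemma for $t\le1$. For larger $t$, we prove three estimates.

First, $\gamma_2(\nabla e^{-t\m{L}})\le\sup_{\lambda\ge0}\sqrt\lambda e^{-t\lambda}\le t^{-1/2}$ and $\gamma_\infty(\nabla e^{-t\m{L}})\le\sqrt2$. By (I),
\begin{align}\label{eq:grad}
\gamma_6(\nabla e^{-t\m{L}})\le2\,t^{-1/6}.
\end{align}

Second, apply (I) to $\m{B}(\zeta)=\exp(-te^{\jmath\varphi\zeta}\m{L})$, where $|\varphi|\le\pi/2$. The complex time $te^{\jmath\varphi\zeta}$ is positive on $\operatorname{Re}\zeta=0$ and has nonnegative real part on the whole strip, so $a=b=1$. Thus $\gamma_6(e^{-z\m{L}})\le1$ for $|\arg z|\le\pi/6$. Cauchy's estimate on the disc of radius $t/2$ about $t$ gives
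\begin{align}\label{eq:analytic}
\gamma_6(\m{L}e^{-t\m{L}})\le2/t.
\end{align}

Third, let $\m{u}$ have entries in $Y_6$, and let $(t^{-1}\m{I}+\m{L})\m{f}=\nabla^*\m{u}$. Pair the $i$-th equation with $Jf_i$ and sum over $i$. With $\xi_l=Jf_j-Jf_i$ for the channel $l$ from $i$ to $j$, fact (II) yields
\begin{align*}
\frac1t\sum_i\|f_i\|_{Y_6}^2&=\sum_lw_l\langle\xi_l,u_l-(\nabla\m{f})_l\rangle\\
&\le\sum_lw_l\Big(\|\xi_l\|_{Y_{6/5}}\|u_l\|_{Y_6}-\tfrac15\|\xi_l\|_{Y_{6/5}}^2\Big)\\
&\le\tfrac54\sum_lw_l\|u_l\|_{Y_6}^2.
\end{align*}
Since $e^{-t\m{L}}\nabla^*\m{u}=(t^{-1}\m{I}+\m{L})e^{-t\m{L}}\m{f}$, it follows from \eqref{eq:analytic} that
\begin{align}\label{eq:div}
\gamma_6(e^{-t\m{L}}\nabla^*)\le\frac3t\cdot\frac{\sqrt{5t}}2\le4\,t^{-1/2}.
\end{align}

Finally, apply \eqref{eq:grad}--\eqref{eq:div} to the factorizations
\begin{align*}
\m{K}(t)&=(\nabla e^{-t\m{L}/2})(e^{-t\m{L}/2}\nabla^*),\\
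\dot{\m{K}}(t)&=-(\nabla e^{-t\m{L}/3})(\m{L}e^{-t\m{L}/3})(e^{-t\m{L}/3}\nabla^*),
\end{align*}
which gives both bounds.
\end{proof}

For a scalar signal, define the sliding-window norms
\begin{align*}
\|f\|_{[p]}^2=\int_{\mb{R}}\|f(t+\cdot)\|_{Y_p}^2\,dt.
\end{align*}
They are translation invariant and nondecreasing in $p$, and $\|\cdot\|_{[2]}=\|\cdot\|$. By Minkowski's inequality, convolution with a matrix kernel $\m{B}(t)$ has gain at most $\int\gamma_p(\m{B}(t))\,dt$ in $\|\cdot\|_{[p]}$. The following lemma is the main estimate of the paper.

\begin{Lemma}\label{lem:peak}
For $h\ge1$,
\begin{align*}
\|(\mc{K}\m{u})'\|_{[6]}&\le C\|\m{u}\|_{[6]},\\
\|\mc{K}\m{u}\|_{[\infty]}&\le Ch^{1/4}\|\m{u}\|_{[6]}.
\end{align*}
\end{Lemma}
\begin{proof}
We have $(\mc{K}\m{u})'=\m{K}(0)\m{u}+\dot{\m{K}}*\m{u}$, and $\gamma_6(\dot{\m{K}})$ is integrable by Lemma~\ref{lem:heat}. This gives the first bound.

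If $f$ is absolutely continuous on a window and $2\le p<\infty$, then
\[\|f\|_{Y_\infty}^p\le\|f\|_{Y_p}^p+ph\|f\|_{Y_p}^{p-1}\|\dot f\|_{Y_p}.\]
Take $p$-th roots, and use Minkowski's and H\"older's inequalities over the channels and windows. We obtain
\begin{align}\label{eq:sobolev}
\|\m{f}\|_{[\infty]}\le\|\m{f}\|_{[p]}+2h^{1/p}\|\m{f}\|_{[p]}^{1-1/p}\|\dot{\m{f}}\|_{[p]}^{1/p}.
\end{align}
We will use $p=6$ on time scales below $\sqrt h$, and $p=2$ above.

Choose the integer $r\ge0$ with $2^r\le\sqrt h<2^{r+1}$, and put $\alpha=2^{-r}$. Let $\eta_0(t)=e^{-t}$, and $\eta_j(t)=e^{-t/2^j}-e^{-2t/2^j}$ for $j\ge1$. Then
\begin{align}\label{eq:split}
\m{K}=\sum_{j=0}^r\eta_j\m{K}+(1-e^{-\alpha t})\m{K}.
\end{align}
Fix $j\le r$, and write $T=2^j$ and $\m{K}_j=\eta_j\m{K}$. We have $0\le\eta_j\le\frac{1+t}Te^{-t/T}$ and $|\dot\eta_j|\le\frac1Te^{-t/T}$. Lemma~\ref{lem:heat} therefore gives
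\begin{align*}
\int_0^\infty\gamma_6(\m{K}_j)\,dt&\le CT^{1/3},\\
\gamma_6(\m{K}_j(0))+\int_0^\infty\gamma_6(\dot{\m{K}}_j)\,dt&\le CT^{-2/3}.
\end{align*}
By \eqref{eq:sobolev} with $p=6$, and since $T\le h$,
\begin{align*}
\|\m{K}_j*\m{u}\|_{[\infty]}&\le C\big(T^{1/3}+h^{1/6}T^{5/18-1/9}\big)\|\m{u}\|_{[6]}\\
&\le C(hT)^{1/6}\|\m{u}\|_{[6]}.
\end{align*}
These bounds grow geometrically in $j$, and $2^r\le\sqrt h$. Their sum is at most $Ch^{1/4}\|\m{u}\|_{[6]}$.

On an eigenspace of $\m{M}$ with eigenvalue $\lambda>0$, the last kernel in \eqref{eq:split} has frequency response
\[\frac{\lambda\alpha}{(\jmath\omega+\lambda)(\jmath\omega+\lambda+\alpha)},\]
whose modulus is at most $\min\{1,\alpha/|\omega|\}$. By \eqref{eq:sobolev} with $p=2$, this kernel contributes at most $(1+2\sqrt{h\alpha})\|\m{u}\|\le Ch^{1/4}\|\m{u}\|_{[6]}$.
\end{proof}

\begin{Theorem}\label{thm:arbitrary}
There is an absolute constant $c>0$ such that, under Assumptions~\ref{as:graph} and \ref{as:delay}, the network \eqref{eq:model} achieves a consensus if
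\begin{align*}
\lmax\bar\sigma\le c\quad\text{and}\quad\varepsilon^4(1+\lmax\bar\tau)\le c.
\end{align*}
\end{Theorem}
\begin{proof}
Take $c\le1$ and $h=1+\bar\tau$. Since $|(\mc{S}\m{z})_l(t)|\le\int_0^{\bar\sigma}|\dot z_l(t-\theta)|\,d\theta$, we have
\begin{align}\label{eq:intra}
\|\mc{S}\m{z}\|_{[p]}\le\bar\sigma\|\dot{\m{z}}\|_{[p]},\qquad p\ge2.
\end{align}
On a window $[t-h,t]$, a delayed signal only takes values from $[t-2h,t]$, which is a union of two windows. Together with \eqref{eq:coupling}, this gives
\[\|\mc{T}\m{z}\|_{[6]}\le\|\mc{T}\m{z}\|_{[\infty]}\le\sqrt2\,\varepsilon\|\m{z}\|_{[\infty]}.\]
From \eqref{eq:trunc} and Lemma~\ref{lem:peak},
\[\|\hat{\m{u}}\|_{[6]}\le\kappa+C\big(\bar\sigma+\varepsilon h^{1/4}\big)\|\hat{\m{u}}\|_{[6]},\]
where $\kappa$ is the contribution of $\m{y}^0$ and does not depend on $t_f$. For small $c$, the coefficient on the right is at most $1/2$. Then $\|\hat{\m{u}}\|\le\|\hat{\m{u}}\|_{[6]}\le2\kappa$, and Lemma~\ref{lem:smallgain} applies.
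\end{proof}

\subsection{Network with order-preserving cross-layer delays}
An order-preserving delay can hold a peak, but it cannot create oscillations. We measure oscillations by the quadratic variation
\[\var(f)^2=\sup_{t_0<\dots<t_k}\sum_{i=1}^k|f(t_i)-f(t_{i-1})|^2,\]
and we put $\|f\|_{\rm v}^2=\var(f)^2+\|f\|^2/h$. The dyadic argument below follows the classical comparison between variation norms and Besov norms \cite{Bergh1974}.

\begin{Lemma}\label{lem:variation}
Let $h\ge\max\{2,\bar\tau\}$, and let all $\tau_e$ be order-preserving. Whenever the right-hand sides are finite,
\begin{itemize}
\item[(i)] $\|\chi\mc{T}\m{z}\|_{\rm v}\le3\varepsilon\|\m{z}\|_{\rm v}$;
\item[(ii)] $\|\mc{K}\m{g}\|_{\rm v}\le3\|\m{g}\|$;
\item[(iii)] $\|(\mc{K}\m{v})'\|\le2\|\m{v}\|_{\rm v}$ and $\|\mc{K}\m{v}\|_{\rm v}\le C(\ln h)\|\m{v}\|_{\rm v}$.
\end{itemize}
\end{Lemma}
\begin{proof}
Suppose that $0\le t-r(t)\le s$ for all $t$. For fixed $t$, the intervals $[r(t+ks),t+ks]$, $k\in\mb{Z}$, do not overlap. Summing the squared increments of $f$ over them and integrating over $t\in[0,s]$ gives
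\begin{align}\label{eq:shift}
\|f-f\circ r\|^2\le s\var(f)^2.
\end{align}
Also, $(a-b)^2\le2\big|a|a|-b|b|\big|$ for real $a,b$, and $(f|f|)'=2|f|\dot f$. Hence, for absolutely continuous $f$,
\begin{align}\label{eq:varH1}
\var(f)^2\le4\|f\|\,\|\dot f\|.
\end{align}
By the Cauchy--Schwarz inequality, \eqref{eq:varH1} also holds for channel signals.

(i) Let $r(t)=t-\tau_e(t)$. Since $r$ is nondecreasing, $\var(f\circ r)\le\var(f)$. With \eqref{eq:shift}, this gives $\|f\circ r\|_{\rm v}^2\le3\|f\|_{\rm v}^2$. Next, every $f\in L^2$ satisfies $\sup|f|\le\var(f)$, and multiplication by $\chi$ adds at most two increments. Thus $\|\chi f\|_{\rm v}^2\le3\|f\|_{\rm v}^2$. Now use \eqref{eq:coupling}.

(ii) This follows from \eqref{eq:L2} and \eqref{eq:varH1}.

(iii) Let $\m{v}_s(t)=\frac1s\int_0^s\m{v}(t-\theta)\,d\theta$. By \eqref{eq:shift},
\[\|\m{v}-\m{v}_s\|\le s^{1/2}\|\m{v}\|_{\rm v},\qquad\|\dot{\m{v}}_s\|\le s^{-1/2}\|\m{v}\|_{\rm v}.\]
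The operator $\mc{K}$ commutes with differentiation, so \eqref{eq:L2} gives $\|(\mc{K}\m{v})'\|\le\|\m{v}-\m{v}_1\|+\|\dot{\m{v}}_1\|\le2\|\m{v}\|_{\rm v}$.

For the second bound, choose $k$ with $2^k\le h<2^{k+1}$ and write
\[\m{v}=(\m{v}-\m{v}_1)+\sum_{j=1}^k(\m{v}_{2^{j-1}}-\m{v}_{2^j})+\m{v}_{2^k}.\]
The first term is handled by (ii). Each other term $\m{f}$ satisfies $\|\m{f}\|\,\|\dot{\m{f}}\|\le C\|\m{v}\|_{\rm v}^2$; for the last term, use $\|\m{v}_{2^k}\|\le\|\m{v}\|\le\sqrt h\|\m{v}\|_{\rm v}$. By \eqref{eq:L2} and \eqref{eq:varH1}, $\var(\mc{K}\m{f})\le C\|\m{v}\|_{\rm v}$. There are $k+2\le C\ln h$ terms, and $\|\mc{K}\m{v}\|/\sqrt h\le\|\m{v}\|_{\rm v}$.
\end{proof}

\begin{Theorem}\label{thm:ordered}
There is an absolute constant $c>0$ such that, under Assumptions~\ref{as:graph} and \ref{as:delay}, the network \eqref{eq:model} achieves a consensus if all $\tau_e$ are order-preserving and
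\begin{align*}
\lmax\bar\sigma\le\tfrac12\quad\text{and}\quad\varepsilon\ln(2+\lmax\bar\tau)\le c.
\end{align*}
\end{Theorem}
\begin{proof}
Take $h=2+\bar\tau$. Put $\m{g}=\chi\mc{S}\m{z}$ and $\m{v}=\chi\mc{T}\m{z}$, so that $\m{z}=\m{y}^0+\mc{K}\m{g}+\mc{K}\m{v}$. By \eqref{eq:intra}, \eqref{eq:L2} and Lemma~\ref{lem:variation}(iii),
\[\|\m{g}\|\le\tfrac12\|\dot{\m{z}}\|\le\tfrac12\big(\|\dot{\m{y}}^0\|+\|\m{g}\|+2\|\m{v}\|_{\rm v}\big).\]
Hence $\|\m{g}\|\le\|\dot{\m{y}}^0\|+2\|\m{v}\|_{\rm v}$. Lemma~\ref{lem:variation} now gives
\[\|\m{z}\|_{\rm v}\le\|\m{y}^0\|_{\rm v}+3\|\dot{\m{y}}^0\|+C\varepsilon(\ln h)\|\m{z}\|_{\rm v}.\]
For small $c$, the norm $\|\m{z}\|_{\rm v}$ is bounded independently of $t_f$. The same then holds for $\|\m{v}\|_{\rm v}$, for $\|\m{g}\|$, and for $\|\hat{\m{u}}\|\le\|\m{g}\|+\sqrt h\|\m{v}\|_{\rm v}$. Lemma~\ref{lem:smallgain} completes the proof.
\end{proof}

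\section{Delay margins for repeated patterns and two-layer networks}
\label{sec:margins}
In this section, we show that Theorems~\ref{thm:arbitrary} and \ref{thm:ordered} have the right order for every weak repeated pattern with $\rho>0$. The unstable networks satisfy Assumption~\ref{as:pattern} and have no intra-layer delay. From now on, $\nabla$, $\m{L}$ and $\m{M}$ refer to a single layer with weights $w_e$, and time is not rescaled.

Let $\Ac\m{p}=\mu\m{p}$, with $\m{p}\ne\m{0}$ and $|\mu|=\rho$. Consider the equation with one complex variable per edge,
\begin{align}\label{eq:scalar}
\dot{\m{y}}=-\m{M}(\m{y}+\mu\m{q}),\qquad q_e(t)=y_e(t-\tau_e(t)).
\end{align}
Suppose that it has an unbounded solution with values in $\im\nabla$. Let $\bm{\xi}(t)$ be the zero-mean vector with $\nabla\bm{\xi}=\m{y}$. Then $\dot{\bm{\xi}}=-\nabla^*(\m{y}+\mu\m{q})$, so the real and imaginary parts of $\m{x}_i=\xi_i\m{p}$ solve \eqref{eq:model}. At least one of them is unbounded. It therefore suffices to destabilize \eqref{eq:scalar} within $\im\nabla$.

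\subsection{Instability under arbitrary delays}
In the next lemma, groups of edges take turns. In each turn, the replayed values produce a peak on one group, and this peak is replayed during the next round.

\begin{Lemma}\label{lem:turns}
Let $\m{M}$ be a square matrix whose index set is partitioned into $\mc{E}_1,\dots,\mc{E}_N$, and let $\lambda,\beta>0$. Suppose that there are vectors $\m{g}_i,\bm{\psi}_i$, $i=1,\dots,N$, such that
\[\m{M}\m{g}_i=\lambda\m{g}_i,\qquad\m{M}\bm{\psi}_i=\beta\m{g}_i,\]
the entries of $\m{g}_i$ on $\mc{E}_i$ have modulus $2$, and all entries of $\bm{\psi}_i$ have modulus $0$ or $1$. If $|\mu|\beta\ge2\lambda$, then there are periodic piecewise affine delays $\tau_e\le12N/\lambda$ for which \eqref{eq:scalar} has an unbounded solution in the span of the $\m{g}_i$.
\end{Lemma}
\begin{proof}
The pair $\m{y}=\phi(t)\m{g}_i$, $\m{q}=U(t)\bm{\psi}_i$ satisfies the differential equation in \eqref{eq:scalar} if $\dot\phi=-\lambda\phi+f$, where $f=-\mu\beta U$. We require $|U|=1$, that is, $|f|=b:=|\mu|\beta\ge2\lambda$. Starting from $\phi=0$, use three stages.
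\begin{itemize}
\item Take $f=b$ until $\phi=1$. This lasts at most $1/\lambda$.
\item Take $f=(\lambda+\jmath\omega)e^{\jmath\omega t}$ for a time $2\pi/\omega$, where $\omega=\sqrt{b^2-\lambda^2}\ge\sqrt3\lambda$ and $t$ is counted from the start of the stage. Then $\phi=e^{\jmath\omega t}$ runs once around the unit circle.
\item Take $f=-b$ until $\phi=0$. This lasts at most $1/\lambda$.
\end{itemize}
The three stages form a \emph{slot} of length $\Delta\le6/\lambda$.

Divide time into rounds $k\in\mb{Z}$ of $N$ slots each. In slot $i$ of round $k$, set
\[\m{y}=2^k\phi\,\m{g}_i,\qquad\m{q}=2^kU\bm{\psi}_i.\]
The signal $\m{y}$ is continuous because it vanishes at the ends of the slots. It is unbounded and satisfies the differential equation.

It remains to define the delays. Let $e\in\mc{E}_i$. In slot $i$ of round $k-1$, the entry $y_e$ takes the value $0$ and runs at constant speed around the whole circle of radius $2^k$. Throughout round $k$, the value $q_e(t)$ is either $0$ or a point of this circle, with piecewise affine argument. Hence $q_e(t)=y_e(t-\tau_e(t))$ for a piecewise affine $\tau_e$ with values in $[0,2N\Delta]$. The same choice works in every round.
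\end{proof}

\begin{Theorem}\label{thm:torus}
For every $\Ac$ with $0<\rho<1$, there is a network satisfying Assumptions~\ref{as:graph}--\ref{as:pattern}, with $w_e=1$, $\bar\sigma=0$ and periodic piecewise affine cross-layer delays, such that
\[\lmax\bar\tau\le10^6\rho^{-4}\]
and \eqref{eq:model} has an unbounded solution.
\end{Theorem}
\begin{proof}
Choose an even integer $m\in[22/\rho,24/\rho]$, and let $N=m^2+1$. Let $\mc{G}$ be the torus $\mb{Z}_m^N$, and let $\mc{E}_i$ consist of the edges from $a$ to $a+\m{e}_i$, $a\in\mb{Z}_m^N$. Then $\lmax=4N$. Put $\delta=2\sin(\pi/m)$, so that $4\le m\delta\le2\pi$. Define the vertex vectors
\[\m{f}_i(a)=(-1)^{a_i}\exp\Big(\frac{2\pi\jmath}m\sum_{j\ne i}a_j\Big).\]
The vector $\m{g}_i=\nabla\m{f}_i$ has entries of modulus $2$ on $\mc{E}_i$ and of modulus $\delta$ elsewhere. Let $\bm{\psi}_i$ be zero on $\mc{E}_i$ and equal to $\m{g}_i/\delta$ elsewhere.

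The Laplacian of the edges in $\mc{E}_j$ multiplies $\m{f}_i$ by $4$ if $j=i$, and by $\delta^2$ otherwise. Thus $\m{L}\m{f}_i=\lambda\m{f}_i$ and $\nabla^*\bm{\psi}_i=\beta\m{f}_i$, where
\[\lambda=4+m^2\delta^2\in[20,44],\qquad\beta=m^2\delta\ge4m.\]
Applying $\nabla$ gives the two identities of Lemma~\ref{lem:turns}, and $\rho\beta\ge88\ge2\lambda$. The resulting delays satisfy
\[\lmax\bar\tau\le\frac{48N^2}{20}\le3m^4\le10^6\rho^{-4},\]
as claimed.
\end{proof}

\begin{Remark}\label{rem:spectral}
Let $\lmax=1$ and $\bar\sigma=0$. Treating the delay as an integral of $\dot{\m{z}}$, as in \cite{Kao2004}, gives $\|\mc{T}\m{z}\|\le\varepsilon(\|\m{z}\|+\bar\tau\|\dot{\m{z}}\|)$. With \eqref{eq:L2}, this yields the condition $\varepsilon(1+\bar\tau)<1$. Using \eqref{eq:sobolev} with $p=2$ improves the admissible delay to the order $\varepsilon^{-2}$. No argument that uses only $0\preceq\m{M}\preceq\m{I}$ can do better. Indeed, let $k\in[64\rho^{-2},128\rho^{-2}]$ be a power of two, let $\m{F}$ be a $k\times k$ orthogonal matrix with entries $\pm k^{-1/2}$, and consider the orthogonal projection
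\[\m{M}=\frac12\begin{bmatrix}\m{I}&\m{F}^\top\\\m{F}&\m{I}\end{bmatrix}.\]
Lemma~\ref{lem:turns} applies with $N=2k$, $\mc{E}_i=\{i\}$, $\m{g}_i=4\m{M}\m{e}_i$, $\bm{\psi}_i=\sqrt k(2\m{M}-\m{I})\m{e}_i$, $\lambda=1$ and $\beta=\sqrt k/4$. For this matrix, delays of order $\rho^{-2}$ destabilize \eqref{eq:scalar}.
\end{Remark}

\subsection{Instability under order-preserving delays}
The delays in Lemma~\ref{lem:turns} revisit the same data many times. For order-preserving delays, we use instead the logarithmic growth of the triangular part of a Hilbert-type matrix \cite{Kwapien1970}, which also governs worst cases of successive relaxation \cite{Oswald1994}. We first embed such a matrix in a graph.

Let $\bm{\Pi}$ be the orthogonal projection onto $\im\nabla$, let $\m{P}_{\mc{A}}$ be the coordinate projection onto an edge set $\mc{A}$, and let $\lambda_2$ be the smallest positive eigenvalue of $\m{L}$.

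\begin{Lemma}\label{lem:embed}
For all sufficiently large $N$, there is a connected weighted graph whose edges are partitioned into $\mc{A}_1,\dots,\mc{A}_N,\mc{B}_1,\dots,\mc{B}_N$, with the following properties. Each $\mc{A}_i$ is a forest. The numbers $\ln|\mc{E}|$, $\lmax$ and $1/\lambda_2$ are at most $N^C$. The operator
\[\m{T}=\sum_{i<j}\m{P}_{\mc{B}_j}\bm{\Pi}\m{P}_{\mc{A}_i}\]
satisfies $\|\m{T}\|\ge\frac1{2\pi}\ln N-C$.
\end{Lemma}
\begin{proof}
Define the $N\times N$ matrix $\m{O}$ by
\[O_{ji}=\frac1{N\sin\big(\pi(j-i-\frac12)/N\big)}.\]
Its rows have unit norm, because $\sum_{k=0}^{N-1}\csc^2(\pi(k+\frac12)/N)=N^2$. Distinct rows are orthogonal, because $\csc a\csc b=(\cot a-\cot b)/\sin(b-a)$ and the cotangent is $\pi$-periodic. Thus $\m{O}$ is orthogonal. Moreover,
\begin{align}\label{eq:log}
\frac1N\sum_{i<j}O_{ji}\ge\sum_{k=1}^{N-1}\frac{N-k}{\pi Nk}\ge\frac{\ln N-1}\pi.
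\end{align}

Put $Q=N^2$ and $m=N^8$. Let $\m{v}_j\in\mb{Z}^N$ have entries $v_{ji}$ obtained by rounding $QO_{ji}$ to a nearest integer, and let $R_{ji}=v_{ji}/Q$. Then $|v_{ji}|\le Q$ and $\|\m{R}-\m{O}\|\le1/(2N)$. For large $N$, the vectors $\pm\m{v}_j$ and $\pm\m{e}_i$ are all distinct.

The vertex set is the box $\{1,\dots,m\}^N$, so $n=m^N$. The set $\mc{A}_i$ consists of all edges $(a,a+\m{e}_i)$ in the box, with weight $1$. It is a union of disjoint paths. The set $\mc{B}_j$ consists of all edges $(a,a+\m{v}_j)$ in the box, with weight $Q^{-2}$. We have $|\mc{E}|\le2Nn$ and $\lmax\le8N$. The graph contains the unit-weight grid, so $\lambda_2\ge4/m^2$.

The edge vectors
\[\bm{\alpha}_i=n^{-1/2}\m{1}_{\mc{A}_i},\qquad\bm{\beta}_j=Qn^{-1/2}\m{1}_{\mc{B}_j}\]
are mutually orthogonal and have norms at most $1$. Also $\|\bm{\beta}_j\|^2=|\mc{B}_j|/n\ge1-NQ/m$. Define
\[\m{g}_i=\bm{\alpha}_i+\sum_jR_{ji}\bm{\beta}_j,\qquad\bm{\zeta}_j=\bm{\beta}_j-\sum_iR_{ji}\bm{\alpha}_i.\]
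The vector $\m{g}_i$ is the gradient of $a\mapsto n^{-1/2}a_i$, so $\bm{\Pi}\m{g}_i=\m{g}_i$.

We next show that $\bm{\zeta}_j$ is close to $\ker\nabla^*=\ker\bm{\Pi}$. In units of $(Q\sqrt n)^{-1}$, the current $w_e\zeta_{j,e}$ equals $1$ on $\mc{B}_j$ and $-v_{ji}$ on $\mc{A}_i$. Close each edge $(a,a+\m{v}_j)$ into a cycle, by returning along the monotone grid path that corrects the coordinates in the order $1,\dots,N$. This path stays in the box. Sending one unit of current around each such cycle defines a vector $\bm{\zeta}_j'\in\ker\nabla^*$.

An edge of $\mc{A}_i$ lies on at most $|v_{ji}|$ of these cycles, and all of them traverse it in the direction $-\operatorname{sign}v_{ji}$. It lies on exactly $|v_{ji}|$ of them if all coordinates of its tail are in $[Q+1,m-Q]$. This excludes at most $2NQn/m$ edges of $\mc{A}_i$. Hence
\[\|\bm{\Pi}\bm{\zeta}_j\|^2\le\|\bm{\zeta}_j-\bm{\zeta}_j'\|^2\le\frac{2NQ}m\sum_iR_{ji}^2\le8N^{-5}.\]

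Now apply $\bm{\Pi}$ to the identity
\[\m{g}_i-\sum_jR_{ji}\bm{\zeta}_j=\bm{\alpha}_i+\sum_k(\m{R}^\top\m{R})_{ik}\bm{\alpha}_k.\]
Since $|R_{ji}|\le1$ and $\|\m{R}^\top\m{R}-\m{I}\|\le C/N$, we get $\|2\bm{\Pi}\bm{\alpha}_i-\m{g}_i\|\le C/N$. Therefore
\[\big|\langle\bm{\beta}_j,\bm{\Pi}\bm{\alpha}_i\rangle-\tfrac12O_{ji}\big|\le C/N.\]
Testing $\m{T}$ on $N^{-1/2}\sum_i\bm{\alpha}_i$ and $N^{-1/2}\sum_j\bm{\beta}_j$ gives $\|\m{T}\|\ge\frac1N\sum_{i<j}\langle\bm{\beta}_j,\bm{\Pi}\bm{\alpha}_i\rangle$. The claim follows from \eqref{eq:log}.
\end{proof}

\begin{Theorem}\label{thm:hold}
For every $\Ac$ with $0<\rho<1$, there is a weighted network satisfying Assumptions~\ref{as:graph}--\ref{as:pattern}, with $\bar\sigma=0$ and periodic order-preserving cross-layer delays, such that
\[\lmax\bar\tau\le e^{C/\rho}\]
and \eqref{eq:model} has an unbounded solution. The delays are of sample-and-hold type, that is, each $t-\tau_e(t)$ is piecewise constant.
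\end{Theorem}
\begin{proof}
Take the graph of Lemma~\ref{lem:embed}, with $N\le e^{C/\rho}$ chosen so that $\rho\|\m{T}\|\ge2$. Divide time into rounds of $N+1$ slots, each of a length $\Delta$ to be fixed below. Let $\m{z}_k$ be the value of $\m{y}$ at the end of round $k$.

\emph{Step 1: the delays.} We specify which past value of $y_e$ each edge reads as $q_e$. In odd rounds, the $\mc{A}$-edges \emph{play} and the $\mc{B}$-edges \emph{record}. In even rounds, the roles are exchanged. In round $k$:
\begin{itemize}
\item A recording edge reads its entry of $\m{z}_{k-1}$ throughout. It takes a sample of $y_e$ at the end of slot $j$ if $e\in\mc{B}_j$, and at the end of slot $N+1-i$ if $e\in\mc{A}_i$. Let $\m{a}_k$ be the vector of these samples.
\item A playing edge reads its entry of $\m{z}_{k-2}$ up to the end of slot $i$ if $e\in\mc{A}_i$, and up to the end of slot $N+1-j$ if $e\in\mc{B}_j$. It then reads its entry of $\m{a}_{k-1}$ up to the end of slot $N$, and its entry of $\m{z}_{k-1}$ in slot $N+1$.
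\end{itemize}
An edge that records in round $k$ thus reads $\m{z}_{k-1},\m{a}_k,\m{z}_k,\m{z}_{k+1},\m{a}_{k+2},\dots$ in this order, possibly skipping its samples. This is the order in which the values occurred. Hence the delays are order-preserving. They are periodic, and $\bar\tau\le2(N+1)\Delta$.

\emph{Step 2: the period map.} During a slot, $\m{q}$ is constant. The slot therefore maps $\m{y}\in\im\nabla$ to
\[-\mu\bm{\Pi}\m{q}+\m{E}(\m{y}+\mu\m{q}),\qquad\m{E}=e^{-\Delta\m{M}}\bm{\Pi},\]
where $\|\m{E}\|\le e^{-\lambda_2\Delta}$. For even $k$, let $\bm{\Phi}$ be the linear map from $(\m{a}_k,\m{z}_k,\m{z}_{k-1})$ to $(\m{a}_{k+2},\m{z}_{k+2},\m{z}_{k+1})$. It acts on the complex vectors supported on the $\mc{A}$-edges, together with two copies of $\im\nabla$. This space has dimension $D\le3|\mc{E}|$.

Let $\bm{\Phi}_0$ be the same map with $\m{E}$ replaced by $\m{0}$. For $\bm{\Phi}_0$, the schedule gives
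\begin{align*}
\m{z}_{k+1}&=-\mu\m{z}_k,&\m{a}_{k+1}&=-\mu\m{T}\m{a}_k+\cdots,\\
\m{z}_{k+2}&=\mu^2\m{z}_k,&\m{a}_{k+2}&=-\mu\m{T}^*\m{a}_{k+1}+\cdots,
\end{align*}
where the omitted terms are linear in $\m{z}_k$ and $\m{z}_{k-1}$. So $\bm{\Phi}_0$ is block triangular, and its eigenvalues are $0$, $\mu^2$, and $\mu^2$ times the eigenvalues of $\m{T}^*\m{T}$. All of them are nonnegative multiples of $\mu^2$. Consequently,
\[|\tr\bm{\Phi}_0^r|\ge(\rho\|\m{T}\|)^{2r}\ge4^r,\qquad r\ge1.\]

\emph{Step 3: the slot length.} Both maps are compositions of at most $CN$ updates of $\m{y}$ and of a bounded number of stored edge vectors. Each update has norm at most $C$, and corresponding updates differ by at most $C\|\m{E}\|$. By telescoping,
\[|\tr\bm{\Phi}^r-\tr\bm{\Phi}_0^r|\le D\,e^{CNr-\lambda_2\Delta}.\]
Take $r=\lceil\log_4(3D)\rceil$ and $\Delta=CNr/\lambda_2$, with the constant $C$ of the last display. Then $|\tr\bm{\Phi}^r|\ge2D$, so $\bm{\Phi}$ has an eigenvalue of modulus greater than one. By Lemma~\ref{lem:embed}, both $r$ and $\Delta$ are bounded by fixed powers of $N$. Thus $\lmax\bar\tau\le N^C\le e^{C/\rho}$.

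Finally, every triple $(\m{a}_0,\m{z}_0,\m{z}_{-1})$ comes from a continuous history in $\im\nabla$. Indeed, $\m{z}_{-1}$, $\m{z}_0$ and the restrictions of $\m{a}_0$ to the sets $\mc{A}_i$ are prescribed at distinct times. Any values on the forest $\mc{A}_i$ extend to a vector in $\im\nabla$, and we can interpolate linearly between these times. Starting from an unstable eigenvector of $\bm{\Phi}$ gives an unbounded solution of \eqref{eq:scalar}.
\end{proof}

\subsection{The delay margins}
The four theorems together solve Problem~\ref{pb} for small intra-layer delays.

\begin{Corollary}\label{cor:main}
There are absolute constants $c,C>0$ such that, for every $d$, every $\Ac$ with $0<\rho\le c$, and every $0\le s\le c$,
\begin{align*}
c\rho^{-4}\le H\le C\rho^{-4},\qquad e^{c/\rho}\le H_{\rm op}\le e^{C/\rho}.
\end{align*}
\end{Corollary}
\begin{proof}
The upper bounds are Theorems~\ref{thm:torus} and \ref{thm:hold}. For the lower bounds, put $\Ac$ in real Jordan form. The entrywise absolute value of each $1\times1$ or $2\times2$ diagonal block has norm at most $\sqrt2\rho$, and a diagonal similarity makes the remaining entries arbitrarily small. Hence $\|\,|\m{S}\Ac\m{S}^{-1}|\,\|\le2\rho$ for some real invertible $\m{S}$. Under Assumption~\ref{as:pattern}, the variables $\m{S}\m{x}_i$ satisfy \eqref{eq:model} with the same $\m{D}_e$, the same delays, and $\varepsilon\le2\rho$. Now apply Theorems~\ref{thm:arbitrary} and \ref{thm:ordered}.
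\end{proof}

For a two-layer network,
\[\Ac=\begin{bmatrix}0&a^{12}\\a^{21}&0\end{bmatrix},\qquad\rho=\sqrt{|a^{12}a^{21}|},\]
and we obtain the following special case.

\begin{Corollary}
For a two-layer network with $0<|a^{12}a^{21}|\le c$ and $0\le s\le c$, and for either sign of $a^{12}a^{21}$,
\begin{align*}
H&=\Theta\big(|a^{12}a^{21}|^{-2}\big),\\
\ln H_{\rm op}&=\Theta\big(|a^{12}a^{21}|^{-1/2}\big).
\end{align*}
\end{Corollary}

\begin{Remark}
The instability requires delays that depend on both the link and the time. Let $\bar\sigma=0$ and $\rho<1$, and choose coordinates in which $\|\Ac\|<1$. For constant link-dependent delays, $\|\mc{T}\m{z}\|\le\|\Ac\|\|\m{z}\|$, so \eqref{eq:L2}, \eqref{eq:trunc} and Lemma~\ref{lem:smallgain} give a consensus for every $\bar\tau$. This agrees with \cite[Thm.~2]{Vu2024} and \cite{Bliman2008}. For a common bounded time-varying delay, the Laplacian modes decouple, and Halanay's inequality gives the same conclusion.
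\end{Remark}

\section{Conclusions}
\label{sec:conclusion}
For undirected networks with symmetric link delays, small intra-layer delays and a weak repeated cross-layer pattern, we found the order of the cross-layer delay margin that holds for all weighted graphs. In units of $1/\lmax$, it is $\Theta(\rho^{-4})$ for arbitrary delays and $\exp(\Theta(1/\rho))$ for order-preserving delays. The constants have not been optimized, and the unstable networks are very large, so a particular network may tolerate much longer delays. Questions left open here are the best constants, the margins for graphs of bounded degree, and the margins when the intra-layer delay approaches its own stability limit.

\end{document}
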